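\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}

\title{Exact Worst-Case Consensus of Open Multi-Agent Systems on Balanced Digraphs via a Multi-Dimensional Switched System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An open multi-agent system (MAS) of identical linear agents with diffusive full-state coupling is studied over switching balanced digraphs, which may be disconnected part of the time. Any agent may leave, and newcomers start in the convex hull of the current states, up to a bounded impulse. Without impulses, and for every schedule of arrivals, departures and connected periods, the worst-case disagreement is shown to be given exactly by one positive multi-mode multi-dimensional ($M^3D$) system. It is attained by a path that admits agents at its ends and loses them in the middle. For at most $N$ agents, this yields an average dwell time condition for guaranteed consensus that is sufficient and, apart from the case of equality, necessary. The threshold is found in closed form as $N\to\infty$ with $qN$ fixed, where $q$ is the ratio of the arrival rate to the effective coupling gain. For single integrators, bounded $q$ and bounded bursts of arrivals, the least ultimate bound under impulses is determined up to constant factors, and it is exponential in $qN$. For always connected single integrators with gain $\varrho$ and no impulses, the critical population growth for guaranteed consensus is $4\sqrt{\varrho t\ln\ln t}$ if no agent leaves, and is logarithmic if agents leave at a steady rate.
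\end{abstract}

\noindent\textbf{Summary of Main Acronyms}

\smallskip
\noindent\begin{tabular}{ll}
\hline
\textbf{Acronym}&\textbf{Meaning}\\
\hline
$M^3D$&Multi-Mode Multi-Dimensional\\
MAS&Multi-Agent System\\
ADT&Average Dwell Time\\
\hline
\end{tabular}

\section{Introduction}

When agents join and leave a network, the dimension of its state changes. Xue, Tang, Ren and Qian \cite{Xue} modeled such an open MAS as an $M^3D$ system, that is, a switched system whose subsystems have different dimensions. By extending the ADT method \cite{HM}, they obtained sufficient conditions for practical and asymptotic consensus over a finite family of digraphs, some of them disconnected. Their approach has been carried over to signed digraphs \cite{SFD}, and dwell-time conditions for dimension-varying systems are also given in \cite{LCHS}. These conditions are sufficient only, and their constants depend on the particular family of modes. Converse Lyapunov theorems for ADT switching exist \cite{DT}, but they do not supply the value of the threshold for a network. It has thus remained unclear how much migration a network of a given size can really tolerate. It is also noted in \cite{Xue} that the size of an open network may have no known bound, a case that a finite family of modes cannot describe.

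Other studies of open MASs use different models. In \cite{FF}, a stability radius is derived for systems that are contractive in the absence of migration. Random migration is analyzed for all-to-all gossip in \cite{HMa} and for graphs sampled from graphons in \cite{VH}. Lower bounds on the error of average estimation under random replacements are proved in \cite{MH}, and sharp growth conditions for an all-to-all model with independent incoming opinions are given in \cite{Mar}. None of these identifies the worst case over switching topologies and deterministic migration.

For closed networks much more is known. The path has the least algebraic connectivity among connected graphs \cite{Fie}, and doubly stochastic averaging over connected switching graphs, with weights bounded below, takes time at most of order $N^2$ \cite{NOOT}. Without double stochasticity the time can be exponential \cite{OT}. Balanced digraphs, which include all undirected graphs, are therefore the natural class in which to isolate the effect of migration.

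This work determines that effect for the agent model of \cite{Xue} on balanced digraphs, with newcomers that start in the convex hull of the current states up to an impulse of norm at most $\bar\Phi$. The contributions are as follows.
\begin{enumerate}
\item For $\bar\Phi=0$ and every schedule, with no bound on the size and no dwell-time condition, the worst-case disagreement is computed exactly from a positive $M^3D$ system. An explicit platoon attains it (Theorem~\ref{T1}).
\item For at most $N$ agents, an ADT threshold separates guaranteed consensus from possible exponential divergence (Theorem~\ref{T2}). Let $q$ be the ratio of the arrival rate to the effective gain. The threshold has an explicit scaling limit as $N\to\infty$ with $qN$ fixed, and for bounded $q$ it is exponentially small in $qN$ (Theorem~\ref{T3}). Hence migration can make consensus exponentially slow on connected undirected graphs, although no migration increases the disagreement.
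\item For single integrators, bounded $q$ and bounded bursts of arrivals, the least ultimate bound is found up to constant factors (Theorem~\ref{T4}). For always connected single integrators with $\bar\Phi=0$, the critical growth of an unbounded population is found with its exact constant, both without departures and with steady departures (Theorem~\ref{T5}).
\end{enumerate}

The proof of Theorem~\ref{T1} applies two rearrangements in succession to the adjoint state. The first uses sums of largest entries, as in the method of Lov\'asz and Simonovits \cite{LS}; cuts between sorted states also appear in \cite{NOOT}. The second is a discrete symmetrization in the spirit of \cite{HLP,Tal}. Both devices are classical. What we add is that their composition is compatible with arrivals and departures and loses nothing.

Section~\ref{S2} formulates the problem. Section~\ref{S3} establishes the comparison system. Section~\ref{S4} applies it to consensus and gives an example, and Section~\ref{S5} concludes.

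The notation is as follows: $\mathbf 1$ is a vector of ones; $e_i$ is the $i$-th unit vector; $\|\cdot\|$ is the Euclidean norm or its induced norm; $\|\cdot\|_1$ is the sum of absolute entries; $\PP$ and $\EE$ denote probability and expectation; $c$ and $C$ are positive constants that may change from line to line; $x\asymp y$ means $cy\le x\le Cy$. Functions of time are right-continuous.

\section{System formulation and preliminaries}\label{S2}

\subsection{System dynamics}

At time $t\ge0$ there are $N_t$ agents, with states $\xi_i\in\R^p$ governed by
\begin{equation}\label{mas}
\dot\xi_i=S\xi_i-\varrho\sum_{j=1}^{N_t}a_{ij}(t)(\xi_i-\xi_j),\qquad \varrho>0.
\end{equation}
Let $\alpha$ be the largest real part of an eigenvalue of $S$. The \emph{disagreement} is $\delta(t)=\max_{i,j}\|\xi_i(t)-\xi_j(t)\|$, and \emph{consensus} means $\delta(t)\to0$.

The weights $a_{ij}(t)\in\{0\}\cup[1,\infty)$ are piecewise constant, with finitely many changes in bounded intervals, and $a_{ii}=0$. The digraph is always \emph{balanced}: $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. Its Laplacian is denoted by $L=[l_{ij}]$. If a balanced digraph contains a spanning tree, then every nonempty proper set $\cU$ of agents satisfies
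\begin{equation}\label{cut}
\sum_{i\notin\cU,\,j\in\cU}a_{ij}=\sum_{i\in\cU,\,j\notin\cU}a_{ij}\ge1 .
\end{equation}

\subsection{State transitions at switching instants}

There are two kinds of migration. Neither changes the states of the other agents.
\begin{enumerate}
\item \textbf{Departure}: one agent is removed.
\item \textbf{Arrival}: the $k$-th newcomer enters at time $t_k$ with state
\[
\sum_j\mu_j\xi_j+\Phi_k,\qquad \mu_j\ge0,\quad\sum_j\mu_j=1,\quad\|\Phi_k\|\le\bar\Phi ,
\]
where $j$ runs over the agents present and the $\mu_j$ may depend on $k$.
\end{enumerate}
Migrations occur at positive times, finitely often in bounded intervals. Several may share an instant, and they are then executed in a given order. A \emph{replacement} is a departure followed at once by an arrival. At least two agents are present at every stage.

Let $\cA(s,t)$ and $\cD(s,t)$ count the arrivals and the departures in $(s,t]$. The number of distinct agents seen during $[s,t]$ is
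\[
K(s,t)=N_s+\cA(s,t)=N_t+\cD(s,t).
\]

\begin{remark}
With $\bar\Phi=0$, a newcomer may copy a neighbor or average several neighbors. With $\bar\Phi>0$, arrivals bring non-vanishing impulses as in \cite{Xue}. That paper also allows unbalanced digraphs and general linear state transitions, which are not covered here.
\end{remark}

\subsection{Related concepts}

\begin{definition}
A \emph{schedule} consists of the initial size, the ordered list of instants and kinds of migration, and a piecewise constant signal $\chi(t)\in\{0,1\}$. A \emph{realization} of it is any choice of initial states, departing agents, coefficients $\mu_j$, impulses $\Phi_k$ and balanced digraphs such that the digraph contains a spanning tree whenever $\chi(t)=1$. A schedule is \emph{normalized} if $\varrho=1$ and $\chi\equiv1$.
\end{definition}

A bound that holds for all realizations also covers choices made as functions of the state.

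\begin{definition}
For $N\ge3$, $r>0$, $\kappa\in(0,1]$ and $\hat N,\hat T\ge0$, the class $\Psi(N,r,\kappa,\hat N,\hat T)$ consists of the schedules that never have more than $N$ agents and satisfy
\begin{equation}\label{adt}
\cA(s,t)\le\hat N+r(t-s),\qquad \int_s^t\chi\ge\kappa(t-s)-\hat T,\qquad 0\le s\le t .
\end{equation}
Thus $1/r$ is the ADT of the arrivals. We call $\kappa\varrho$ the effective gain and put $q=r/(\kappa\varrho)$.
\end{definition}

We use the following case of Pr\'ekopa's theorem \cite{Pre}: if $Y$ is a Gaussian vector and $\mathcal C$ is a closed convex set, then $x\mapsto\PP((Y,x)\in\mathcal C)$ is log-concave. We also use Donsker's theorem, the law of the iterated logarithm and the Berry--Esseen theorem for continuous-time walks with jumps $\pm2$ \cite{Kal,Fel}. The last of these says that if the walk has standard deviation $\varsigma$ at a given time, then its distribution function is within $C_0/\varsigma$ of the normal one with the same mean and variance, where $C_0$ is absolute.

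\section{An exact $M^3D$ comparison system}\label{S3}

\subsection{Construction of the comparison system}

Arrange the positive integers on a line as
\begin{equation}\label{line}
\ldots,\ 7,\ 5,\ 3,\ 1,\ 2,\ 4,\ 6,\ \ldots
\end{equation}
Let $A_n$ be the symmetric $n\times n$ matrix with diagonal entries $-2$, whose $(\ell,\ell')$ entry for $\ell\ne\ell'$ is $1$ if $\ell$ and $\ell'$ are adjacent in \eqref{line} and $0$ otherwise. Equivalently,
\begin{equation}\label{An}
(A_ny)_\ell=y_{\ell+2}-2y_\ell+y_{\ell-2},\qquad y_0=y_1,\quad y_{-1}=y_2,\quad y_{n+1}=y_{n+2}=0 .
\end{equation}
Given a schedule, consider the positive $M^3D$ system with state $y\in\R^n$, $n=N_t-1$:
\begin{equation}\label{comp}
\begin{aligned}
\dot y&=\varrho\chi(t)A_ny&&\text{between migrations},\\
y^+&=(y_1,\ldots,y_n,0)&&\text{at an arrival},\\
y^+&=(y_1+y_2,y_3,\ldots,y_n)&&\text{at a departure}.
\end{aligned}
\end{equation}
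Define
\[
\Gamma(s,t)=\mathbf 1^Ty(t),\qquad\text{where } y(s)=e_1 .
\]

System \eqref{comp} describes a particular realization, which we call the \emph{platoon}. The agents stand in a row. Neighbors are joined by undirected links of weight one, which are switched off when $\chi=0$. The links are labeled $1,\ldots,n$ in the order \eqref{line} or its mirror image. For scalar agents with $S=0$, let $y_\ell$ be the state to the right of link $\ell$ minus the state to its left. Then \eqref{mas} gives the first line of \eqref{comp}.

A newcomer attaches at the end where the label $n+1$ belongs and copies its neighbor, which gives the second line. The agent that departs is the one between links $1$ and $2$, and its two neighbors become linked. The merged link is labeled $1$ and all other labels drop by one. This mirrors the order \eqref{line} and gives the third line.

If $y(s)=e_1$, then $y\ge0$, so the states $x_i$ are monotone along the row and their disagreement is $\Gamma(s,t)$. For general $S$ and any $b\in\R^p$, the states $\xi_i(t)=x_i(t)\e^{S(t-s)}b$ form a realization started at time $s$, with zero impulses and
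\begin{equation}\label{plat}
\delta(t)=\Gamma(s,t)\,\|\e^{S(t-s)}b\|,\qquad t\ge s .
\end{equation}

\subsection{An order preserved by the adjoint dynamics}

Let $z\in\R^N$ have zero sum. Let $v_k=v_k(z)\ge0$ be the sum of its $k$ largest entries for $0<k<N$, and put $v_k=0$ for all other integers $k$. Define
\[
H_\ell(z)=\max_j\,(v_{j+1}+\cdots+v_{j+\ell}),\qquad H_0=0 .
\]
In particular, $H_1(z)=\frac12\|z\|_1$. For $\ell\le N-1$, the maximum is attained on a block of indices inside $\{1,\ldots,N-1\}$.

For $w\in\R^{N-1}$ put $W_\ell=w_1+\cdots+w_\ell$, where $w_\ell=0$ for $\ell\ge N$. Write $z\preceq w$ if $H_\ell(z)\le W_\ell$ for $1\le\ell\le N-1$. The inequality then holds for all $\ell\ge0$.

\begin{lemma}\label{L1}
If $z\preceq w$, then $z'\preceq w'$ in each of the following cases.
\begin{enumerate}
\item[(a)] $z'=(I-\gamma L)^Tz$ and $w'=(I+\gamma\chi A_{N-1})w$. Here $L$ is the Laplacian of a balanced digraph that contains a spanning tree if $\chi=1$, and $0<\gamma\le1/3$, $\gamma\max_il_{ii}\le1/2$.
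\item[(b)] $z'_i=z_i+\mu_iz_N$ for $i<N$, with convex coefficients $\mu_i$, and $w'=(w_1,\ldots,w_{N-2})$.
\item[(c)] $z'=(z,0)$ and $w'=(w_1,w_1,w_2,\ldots,w_{N-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Primes denote quantities formed from $z'$ and $w'$.

(a) The matrix $Q=I-\gamma L$ is doubly stochastic, with diagonal entries at least $1/2$. Fix $0<k<N$, and let $\cU$ and $\cU'$ index $k$ largest entries of $z$ and $z'$, respectively. Put $\beta_i=\sum_{j\in\cU'}Q_{ij}\in[0,1]$. Then $v'_k=\sum_i\beta_iz_i$ and $\sum_i\beta_i=k$, so
\[
m:=\sum_{i\notin\cU}\beta_i=\sum_{i\in\cU}(1-\beta_i),\qquad
v'_k\le v_k-m\Big(\min_{i\in\cU}z_i-\max_{i\notin\cU}z_i\Big).
\]
If $\cU'=\cU$, then $m\ge\gamma\chi$ by \eqref{cut}. Otherwise some $i\in\cU'\setminus\cU$ gives $m\ge Q_{ii}\ge\gamma\chi$. The bracket is nonnegative and equals $2v_k-v_{k-1}-v_{k+1}$. With $\eta=\gamma\chi$, we obtain
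\begin{equation}\label{lor}
v'_k\le(1-2\eta)v_k+\eta v_{k-1}+\eta v_{k+1},\qquad 0<k<N .
\end{equation}

Sum \eqref{lor} over a block $J\subset\{1,\ldots,N-1\}$ of $\ell\ge2$ consecutive indices. The right side becomes
\[
(1-2\eta)\sum_Jv_k+\eta\sum_{J^+}v_k+\eta\sum_{J^-}v_k ,
\]
where $J^+$ and $J^-$ are $J$ lengthened and shortened by one index at each end. For $\ell=1$ it is $(1-3\eta)\sum_Jv_k+\eta\sum_{J^+}v_k$. All coefficients are nonnegative, so
\[
H'_1\le(1-3\eta)W_1+\eta W_3,\qquad
H'_\ell\le(1-2\eta)W_\ell+\eta W_{\ell+2}+\eta W_{\ell-2}\quad(2\le\ell<N).
\]
Summing \eqref{An} shows that these right sides are $W'_1$ and $W'_\ell$.

(b) If $z_N\ge0$, a sum of $k$ entries of $z'$ is at most $z_N$ plus the sum of the same entries of $z$. Hence $v'_k\le v_{k+1}$ for all $k$. If $z_N<0$, then $v'_k\le v_k$ for all $k$. In both cases $H'_\ell\le H_\ell\le W'_\ell$ for $\ell\le N-2$.

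(c) In the sorted vector, the new zero falls between the positive and the negative entries. So $v'$ is the sequence $v$ with a maximal term repeated. A block of $\ell$ terms of $v'$ is either a block of $\ell$ terms of $v$, or a block of $\ell-1$ terms of $v$ together with the maximum. Thus $H'_\ell\le H_{\ell-1}+H_1\le W_{\ell-1}+W_1=W'_\ell$.
\end{proof}

\subsection{The worst-case disagreement}

\begin{theorem}\label{T1}
Every realization of every schedule satisfies, for $0\le s\le t$,
\begin{equation}\label{main}
\delta(t)\le\|\e^{S(t-s)}\|\,\Gamma(s,t)\,\delta(s)+\bar\Phi\sum_{s<t_k\le t}\|\e^{S(t-t_k)}\|\,\Gamma(t_k,t).
\end{equation}
If $\bar\Phi=0$, then for each $s\le t$ the platoon started at time $s$, with suitable initial states, attains equality with $\delta(s)=1$. Moreover, if $\bar\Phi=0$, all realizations of a schedule reach consensus if and only if $\|\e^{St}\|\,\Gamma(0,t)\to0$.
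\end{theorem}

\begin{proof}
Fix distinct agents $i,j$ present at time $t$. Starting from $z(t)=e_i-e_j$, propagate $z$ backward in time by the transposes of the maps that act on scalar agents with $S=0$ and no impulses. On an interval of length $h$ with constant $L$ and $\chi$, the backward map is $\e^{-\varrho hL^T}$. Up to relabeling, it is the map of Lemma~\ref{L1}(b) at an arrival and that of Lemma~\ref{L1}(c) at a departure. These maps preserve the zero sum and do not increase $\|z\|_1$.

Let $z^{(k)}$ be the entry of the $k$-th newcomer immediately after its arrival. The substitution $\xi_l=\e^{St}x_l$ removes $S$ from \eqref{mas}, so
\begin{equation}\label{dual}
\xi_i(t)-\xi_j(t)=\e^{S(t-s)}\sum_lz_l(s)\xi_l(s)+\sum_{s<t_k\le t}z^{(k)}\e^{S(t-t_k)}\Phi_k .
\end{equation}

Likewise, propagate $w(t)=\mathbf 1$ backward by the transposes of the maps in \eqref{comp}. Then $w_1(s)=\Gamma(s,t)$ for all $s\le t$. Since $v_k(z(t))=1$ for $0<k<N_t$, we have $z(t)\preceq w(t)$. Lemma~\ref{L1}(b) and (c) carry this relation across migrations. To carry it across an interval of length $h$, apply Lemma~\ref{L1}(a) $m$ times with $\gamma=\varrho h/m$ and let $m\to\infty$. Consequently,
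\begin{equation}\label{l1}
\tfrac12\|z(s)\|_1=H_1(z(s))\le\Gamma(s,t),\qquad s\le t .
\end{equation}

As $z(s)$ has zero sum, $\sum_lz_l(s)\xi_l(s)$ is $\frac12\|z(s)\|_1$ times a difference of two points in the convex hull of the states. Its norm is therefore at most $\Gamma(s,t)\delta(s)$. Also $|z^{(k)}|\le\frac12\|z(t_k)\|_1\le\Gamma(t_k,t)$. Now \eqref{dual} gives \eqref{main}.

Equality follows from \eqref{plat} with a unit vector $b$ at which $\e^{S(t-s)}$ attains its norm. In the last assertion, sufficiency follows from \eqref{main}, and necessity follows from \eqref{plat} with $s=0$ and $b=e_1,\ldots,e_p$.
\end{proof}

\begin{remark}
The digraphs have disappeared from \eqref{comp}: there is one matrix for each size. The graphs and migrations of the platoon depend neither on the states nor on the final time. So neither fast switching nor knowledge of the states can produce a larger worst case.
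\end{remark}

\subsection{A random-walk interpretation}

Let $Z$ be a walk that starts at $0$ and jumps by $+2$ and by $-2$, each at rate $\varrho\chi(t)$. The \emph{reflection} of a process $Y$, started from $x\ge0$ at time $s$, is the process
\[
t\mapsto\max\Big\{x+Y_t-Y_s,\ \sup_{s\le u\le t}(Y_t-Y_u)\Big\}.
\]

System \eqref{comp} is the forward equation of a killed Markov chain $X$ on the positive integers. When $Z$ jumps up, $X$ increases by $2$. When $Z$ jumps down, $X$ decreases by $2$ if $X\ge3$, while the states $1$ and $2$ are exchanged. A departure sends $X$ to $\max\{X-1,1\}$. The chain is killed as soon as $X_t\ge N_t$, which can happen only at a jump of $Z$. Thus $\Gamma(s,t)$ is the probability of survival up to $t$ from $X_s=1$.

\begin{lemma}\label{L2}
Let $X_s=\ell$, and let $\hat R$ be the reflection of $Z_t-\cD(s,t)$ started from $\ell-1$. Then $X-\hat R\in\{1,2\}$ up to and including the killing time. Consequently,
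\begin{equation}\label{sand}
\PP(E_3)\le\Gamma(s,t)\le\PP(E_2),
\end{equation}
where $E_j$ is the event that $Z_{u'}-Z_u\le K(u,u')-j$ for all $s\le u\le u'\le t$.
\end{lemma}

\begin{proof}
The two processes move by the same amount at an upward jump, at a downward jump with $\hat R\ge2$, and at a departure with $\hat R\ge1$. In the other cases $\hat R$ becomes $0$ and $X$ becomes $1$ or $2$. This proves the first claim by induction. For $\ell=1$, the event $E_j$ says that $\hat R_u\le N_u-j$ on $[s,t]$, whereas survival says that $X_u\le N_u-1$ there.
\end{proof}

For $q>0$, let $\theta=\theta(q)$ be the unique positive root of
\begin{equation}\label{theta}
4\sinh^2\theta=q\theta .
\end{equation}
The series $q=4\theta+\frac43\theta^3+\cdots$ has nonnegative coefficients. Hence $dq/d\theta\ge4$, $\theta\sim q/4$ as $q\to0$, and $\theta\asymp q$ for bounded $q$. The next lemma is a standard martingale estimate.

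\begin{lemma}\label{L3}
Let $\varrho\chi\equiv1$ and $f(x)=\e^{\theta x}-1-\theta x$. Let $R$ be the reflection of $Z_t-qt$ started from $x\in[0,\Lambda)$, and let $\tau$ be the first time that $R\ge\Lambda$. Then
\[
\frac{f(\Lambda)-f(x)}{q\theta}\le\EE\tau\le\frac{f(\Lambda+4)}{q\theta},
\qquad\text{and}\qquad
\PP(\tau\le U)\le\frac{q\theta U}{f(\Lambda)}\quad\text{if }x=0 .
\]
\end{lemma}

\begin{proof}
By \eqref{theta}, $f(x+2)+f(x-2)-2f(x)-qf'(x)=q\theta$ for all real $x$. Reflection replaces $x-2$ by $\max\{x-2,0\}$ and removes the drift at $0$. Since $f$ is minimal at $0$, the process $f(R_t)-q\theta t$ is a supermartingale up to $\tau$. Since $f(\cdot+2)$ increases on $[-2,\infty)$, the process $f(R_t+2)-q\theta t$ is a submartingale up to $\tau$. Apply optional stopping and $\Lambda\le R_\tau\le\Lambda+2$.
\end{proof}

\section{Application to consensus of open MASs}\label{S4}

\subsection{The ADT threshold}

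Let $\Gamma_N(U,m)$ be the supremum of $\Gamma(0,U)$ over normalized schedules with at most $N$ agents and at most $m$ arrivals in $(0,U]$. It is nonincreasing in $U$ and nondecreasing in $m$. Define
\[
\lambda_N(q)=\liminf_{U\to\infty}\ -\frac1U\ln\Gamma_N(U,qU).
\]
This number depends only on the comparison system. It is evaluated in Section~\ref{S42}.

\begin{theorem}\label{T2}
Let $N\ge3$, $r>0$, $\kappa\in(0,1]$ and $q=r/(\kappa\varrho)$.
\begin{enumerate}
\item[(i)] If $\alpha<\kappa\varrho\lambda_N(q)$, then for all $\hat N,\hat T$ there are $C,\beta>0$ such that every realization of every schedule in $\Psi(N,r,\kappa,\hat N,\hat T)$ satisfies
\[
\delta(t)\le C\e^{-\beta(t-s)}\delta(s)+C\bar\Phi,\qquad 0\le s\le t .
\]
\item[(ii)] If $\alpha>\kappa\varrho\lambda_N(q)$, then for some $\hat N,\hat T$ this class contains a periodic schedule under which the disagreement of a platoon with zero impulses grows exponentially.
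\end{enumerate}
\end{theorem}

\begin{proof}
We begin with two properties of $\Gamma_N$. The walk makes no jump during a period of length $U'$ with probability $\e^{-2U'}$. Hence
\begin{equation}\label{ext}
\Gamma_N(U,m)\le\e^{2U'}\Gamma_N(U+U',m).
\end{equation}
Next, take a normalized schedule on $[0,U]$ with at most $N$ agents and at most $qU-N$ arrivals. At time $U$, let agents depart until two remain, and then restore the initial size by arrivals. This turns $y(U)$ into $\Gamma(0,U)e_1$. Periodic repetition gives a schedule with at most $qU$ arrivals per period and $\Gamma(0,kU)=\Gamma(0,U)^k$. Therefore
\begin{equation}\label{rep}
\Gamma_N(U,qU-N)\le\e^{-\lambda_N(q)U},\qquad U\ge N/q .
\end{equation}

(i) Measuring time by the \emph{clock} $\varrho\int\chi$ normalizes a schedule without changing $\Gamma$. Migrations during a period with $\chi=0$ become simultaneous, and those at clock time zero only change the initial size. Put
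\[
U=\varrho\max\{\kappa(t-s)-\hat T,0\},\qquad M=\hat N+r\hat T/\kappa .
\]
By \eqref{adt}, by \eqref{ext} with $U'=(M+N)/q$, and by \eqref{rep},
\[
\Gamma(s,t)\le\Gamma_N(U,qU+M)\le\e^{2(M+N)/q}\e^{-\lambda_N(q)U}\le C\e^{-\kappa\varrho\lambda_N(q)(t-s)} .
\]
So $\|\e^{S(t-s)}\|\Gamma(s,t)\le C\e^{-\beta(t-s)}$ for some $\beta>0$. A unit interval contains at most $\hat N+r$ arrivals, and the claim follows from \eqref{main}.

(ii) Choose $\lambda'$ with $\lambda_N(q)<\lambda'<\alpha/(\kappa\varrho)$. By the definition of $\lambda_N$ and by \eqref{ext} with $U'=N/q$, there is $U$ with $\Gamma_N(U,qU-N)>\e^{-\lambda'U}$. Form the periodic schedule above from a block with $\Gamma(0,U)>\e^{-\lambda'U}$. Run each block in real time $U/\varrho$, and follow it by an interval with $\chi=0$ that brings the period to $U/(\kappa\varrho)$. Then \eqref{adt} holds for some $\hat N,\hat T$, and $\Gamma(0,t)\ge c\,\e^{-\kappa\varrho\lambda't}$. Use \eqref{plat} with a vector $b$ for which $\|\e^{St}b\|\ge c\,\e^{\alpha t}$.
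\end{proof}

\subsection{Evaluation of the threshold}\label{S42}

Define the continuous decreasing function $F$ on $[0,\infty)$ by $F(8)=4$ and
\begin{equation}\label{F}
F(\nu)=\begin{cases}
4\omega^2/\sin^2\omega,\quad\ \ \omega\cot\omega=\nu/8,\quad 0<\omega\le\pi/2,&\text{if }\nu<8,\\
4\omega^2/\sinh^2\omega,\quad\omega\coth\omega=\nu/8,\quad\omega>0,&\text{if }\nu>8 .
\end{cases}
\end{equation}
For example, $F(0)=\pi^2$, $F(2\pi)=\pi^2/2$, and $F(\nu)\sim\frac14\nu^2\e^{-\nu/4}$ as $\nu\to\infty$.

The definition of $\lambda_N$ permits arbitrarily large bursts of arrivals. The following lemma shows that, in the diffusion limit, they give no slower decay than a steady stream. Let $B$ be a Brownian motion with variance $8$ per unit time. For a nondecreasing function $\varphi$, put
\[
\Pi_T(\varphi)=\PP\big(B_t-B_s\le1+\varphi(t)-\varphi(s)\ \text{ for all }0\le s\le t\le T\big).
\]

\begin{lemma}\label{L4}
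(a) For $\nu\ge0$, the reflection of $B_t-\nu t$ started from $0$ stays strictly below $1$ on $[0,T]$ with probability at least $\e^{-F(\nu)T}$.

(b) The function $F$ is convex. If $\varphi(0)=0$ and $\varphi(T)=m$, then $\Pi_T(\varphi)\le\e^{-TF((m+1)/T)}$.
\end{lemma}

\begin{proof}
(a) Let $g_\nu(x)=\e^{\nu x/8}\sin(\omega(1-x))$. For $\nu>8$ replace $\sin$ by $\sinh$, and for $\nu=8$ replace the sine factor by $1-x$. Then
\[
4g_\nu''-\nu g_\nu'=-F(\nu)g_\nu,\qquad g_\nu'(0)=0,\qquad g_\nu(1)=0 .
\]
The function $g_\nu$ is positive on $[0,1)$, and it decreases there because $(\e^{-\nu x/4}g_\nu')'<0$. If $R$ is the reflection, then $\e^{F(\nu)t}g_\nu(R_t)$, stopped when $R=1$, is a martingale. Taking expectations at time $T$ proves (a).

(b) Write $\Pi_T[\nu]$ for the case $\varphi(t)=\nu t$. For $b>1$, the function $g_{b\nu}(x/b)$ is bounded away from zero on $[0,1]$. The same martingale argument with this function gives $\Pi_T[\nu]\le C\e^{-b^{-2}F(b\nu)T}$, with $C$ independent of $T$. Together with (a), letting $b\downarrow1$,
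\begin{equation}\label{lim}
\lim_{T\to\infty}T^{-1}\ln\Pi_T[\nu]=-F(\nu).
\end{equation}
The constraints that define $\Pi_T$ are linear in $(B,\varphi)$. Apply Pr\'ekopa's theorem on finite time grids that contain $T$ and increase to a dense set. By right continuity, it follows that $\Pi_T(\varphi)$ is log-concave in $\varphi$. Hence $F$ is convex by \eqref{lim}.

Now put $\bar\varphi(jT+t)=j(m+1)+\varphi(t)$ for $0\le t<T$ and $j=0,1,\ldots$. Suppose that the increments of $B$ satisfy the constraints for $\varphi$ on each of the first $k+1$ periods. Adding these constraints shows that $B$ satisfies those for $\bar\varphi$ on $[0,(k+1)T)$. By independence and stationarity of the increments,
\[
\Pi_{kT}(\bar\varphi(\cdot+h))\ge\Pi_T(\varphi)^{k+1},\qquad 0\le h<T .
\]
By log-concavity, the same bound holds for the average of the shifts $h=iT/J$, $0\le i<J$. This average is nondecreasing and gains exactly $(m+1)/J$ on every interval of length $T/J$. Its increment over $[s,t]$ is thus at most $(m+1)(t-s)/T+(m+1)/J$. Letting $J\to\infty$ gives
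\[
\Pi_{kT}[(m+1)/T]\ge\Pi_T(\varphi)^{k+1}.
\]
Take $k$-th roots, let $k\to\infty$ and use \eqref{lim}.
\end{proof}

\begin{theorem}\label{T3}
(i) For every $\nu>0$,
\[
\lim_{N\to\infty}N^2\lambda_N(\nu/N)=F(\nu).
\]
(ii) For every $\bar q>0$ there are $c,C>0$ such that, for all $N\ge3$ and $0<q\le\bar q$, with $\theta=\theta(q)$,
\[
c\,\e^{-N\theta}\le N^2\lambda_N(q)\le C(1+N\theta)^2\e^{-N\theta}.
\]
\end{theorem}

\begin{proof}
All schedules in this proof are normalized. The \emph{steady schedule of rate $q'$} has $N$ agents and one replacement at each positive multiple of $1/q'$. It satisfies $K(u,u')\ge N+q'(u'-u)-1$. By \eqref{sand}, for this schedule
\begin{equation}\label{steady}
\Gamma(0,U)\ge\PP\big(\text{the reflection of $Z_t-q't$ from $0$ stays below $N-4$ on }[0,U]\big).
\end{equation}

\emph{Upper bound in (i).} Fix $T>1/\nu$. By Donsker's theorem and Skorokhod's representation, $Z_{N^2t}/N$ can be coupled with $B_t$ so that their uniform distance on $[0,T]$ tends to zero in probability. Put $q=\nu/N$, $U=TN^2$ and $q'=(\nu-1/T)/N$. The steady schedule of rate $q'$ has at most $qU-N$ arrivals up to time $U$. So \eqref{rep}, \eqref{steady} and Lemma~\ref{L4}(a) give
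\[
\limsup_{N\to\infty}N^2\lambda_N(\nu/N)\le F(\nu-1/T).
\]
Let $T\to\infty$.

\emph{Lower bound in (i).} Fix $T>0$ and $b>1$. Let $\eta_N\to0$ be the probability that the coupling error exceeds $(b-1)/2$. Take any schedule with at most $N$ agents, and a block of length $TN^2$ that contains $mN$ arrivals. Use $K\le N+\cA$, and apply Lemma~\ref{L4}(b) after dividing space by $bN$ and time by $b^2N^2$. The event $E_2$ for this block has probability at most
\[
\exp\!\big(-Tb^{-2}F(b(m+b)/T)\big)+\eta_N .
\]
Since $F\le\pi^2$, for large $N$ this is at most twice its first term, uniformly in the schedule.

Disjoint blocks are independent. If there are at most $\nu U/N$ arrivals up to time $U$, then the values of $m$ on the $k=\lfloor U/(TN^2)\rfloor$ full blocks add up to at most $\nu T(k+1)$. Multiply the bounds, use that $F$ is convex and decreasing, and let $U\to\infty$. For large $N$ we obtain
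\[
N^2\lambda_N(\nu/N)\ge b^{-2}F(b\nu+b^2/T)-(\ln2)/T .
\]
Let $N\to\infty$, then $T\to\infty$ and $b\downarrow1$.

\emph{Upper bound in (ii).} A schedule with $N$ agents and no migration gives $\lambda_N(q)\le2-2\cos(\pi/N)\le\pi^2/N^2$. So we may assume that $N\theta$ exceeds a large constant that depends on $\bar q$. Put $q'=q-1/N>0$. Then $\theta-1/(4N)\le\theta(q')\le\theta$. By \eqref{steady} and Lemma~\ref{L3}, the steady schedule of rate $q'$ has $\Gamma(0,U)\ge1/2$ for $U=c\,\theta^{-2}\e^{N\theta}$. As $N\theta$ is large, $U\ge N^2$, and hence $q'U\le qU-N$. Now \eqref{rep} gives $\lambda_N(q)\le(\ln2)/U$.

\emph{Lower bound in (ii).} Fix $T>0$, and let $G$ interpolate $\PP(Z_T\ge x)$ linearly between the even integers $x\ge0$. The probabilities $\PP(Z_T=2k)=\e^{-2T}I_k(2T)$, with $I_k$ the modified Bessel function, decrease in $k\ge0$. So $G$ is convex and decreasing.

On a block of length $T$ with $m$ arrivals, $E_2$ fails with probability at least $\PP(Z_T\ge N+m-1)\ge G(N+m)$. Independence, the bound $1-G\le\e^{-G}$ and Jensen's inequality give
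\begin{equation}\label{tail}
\lambda_N(q)\ge T^{-1}G(N+qT)\ge T^{-1}\PP(Z_T\ge N+qT).
\end{equation}
If $N\theta$ is below a fixed constant, take $T=N^2$. Then $N+qT\le CN$, and the central limit theorem bounds the last probability away from zero.

Otherwise, note that $4\sinh2\theta=2q\theta\coth\theta\ge2q$, and take $T=N/(4\sinh2\theta-q)\asymp N/\theta$. Let $\mathbb Q$ be the probability with density $\e^{\theta(Z_T-qT)}$. Under $\mathbb Q$ the jump rates are $\e^{\pm2\theta}$, so $Z_T$ has mean $N+qT$ and variance $\varsigma^2=8T\cosh2\theta\asymp N/\theta$. Put $b=5+10C_0\theta(\bar q)$. For large $N\theta$ we have $b/\theta\le\varsigma$. The standard normal density exceeds $1/5$ on $[0,1]$, so the Berry--Esseen theorem gives
\[
\mathbb Q(0\le Z_T-N-qT\le b/\theta)\ge\frac{b}{5\theta\varsigma}-\frac{2C_0}{\varsigma}\ge\frac1{\theta\varsigma}.
\]
On this event the density of $\mathbb Q$ is at most $\e^{N\theta+b}$. By \eqref{tail},
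\[
\lambda_N(q)\ge\frac{\e^{-N\theta-b}}{T\theta\varsigma}\ge cN^{-2}\sqrt{N\theta}\,\e^{-N\theta}.\qedhere
\]
\end{proof}

\begin{remark}
Let $N\to\infty$ with $\alpha N^2/(\kappa\varrho)$ and $rN/(\kappa\varrho)$ fixed. By Theorems~\ref{T2} and~\ref{T3}, practical consensus is guaranteed for large $N$ if
\[
\frac{\alpha N^2}{\kappa\varrho}<F\Big(\frac{rN}{\kappa\varrho}\Big),
\]
and divergence is possible under the reverse strict inequality. When the left side lies in $(0,\pi^2)$, the critical ADT is of order $N/(\kappa\varrho)$.

For comparison, take the sum of squared deviations from the mean as a Lyapunov function for scalar agents. Its guaranteed decay rate is of order $\varrho/N^2$, and one arrival can nearly double it. The usual ADT argument with this function asks for a dwell time of order $N^2/(\kappa\varrho)$, which is too large by a factor of order $N$.
\end{remark}

\subsection{The ultimate bound under non-vanishing impulses}

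Let $\varepsilon$ be the supremum of $\limsup_{t\to\infty}\delta(t)$ over all realizations of all schedules in $\Psi(N,r,\kappa,\hat N,\hat T)$.

\begin{theorem}\label{T4}
Let $S=0$, $\hat N\ge1$, $\hat T>0$ and $q=r/(\kappa\varrho)\le\bar q$. Let $M\ge\hat N+r\hat T/\kappa$ be an integer. Then, for all $N\ge3$,
\[
c\,\bar\Phi\,\e^{N\theta(q)}\le\varepsilon\le C\,\bar\Phi\,\e^{N\theta(q)},
\]
where $c,C>0$ depend only on $\bar q$ and $M$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Durations are measured by the clock $\varrho\int\chi$, so that $Z$ has unit jump rates. By \eqref{adt}, an interval of duration $h$ contains at most $M+qh$ arrivals. Put
\[
T_1=\frac{2f(N+M+4)}{q\theta}\le Cq^{-2}\e^{N\theta}.
\]
On a block of duration $T_1$, the event $E_2$ keeps the reflection of $Z_u-qu$ below $N+M$. By Lemma~\ref{L3} and Markov's inequality, this has probability at most $1/2$. Hence
\begin{equation}\label{half}
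\Gamma(s,t)\le2^{-\lfloor h/T_1\rfloor}\qquad\text{if $[s,t]$ has duration $h$}.
\end{equation}
By \eqref{dual}, it remains to show that $\sum_k|z^{(k)}|\le C\e^{N\theta}$ uniformly in $t$.

For $j\ge0$ let $\bar v_j=\max_{i\le j}v_i(z)$. Then $\bar v_0=0$, and $\bar v_1$ is the largest entry of $z$. By the proof of Lemma~\ref{L1}, for all $j\ge1$ the sequence $\bar v$ satisfies \eqref{lor} in case (a), $\bar v'_j\le\bar v_{j+1}$ in case (b), and $\bar v'_j=\bar v_j$ in case (c).

Consider a particle $J$ that starts at $1$ just after the $k$-th arrival, follows the increments of $Z/2$, gains $1$ at each later arrival, and is absorbed at $0$. Iterate the three relations and pass to the limit as in Theorem~\ref{T1}. This gives $z^{(k)}\le\EE\,\bar v_{J(t')}(z(t'))$ for $t_k\le t'\le t$. The same argument applies to $-z$. If $[t_k,t']$ has duration $h$, then \eqref{l1} yields
\begin{equation}\label{new}
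|z^{(k)}|\le\Theta(h)\,\Gamma(t',t),\qquad
\Theta(h)=\PP(Y_u>0\text{ for all }u\le h),
\end{equation}
where $Y_u=M+1+qu+Z_u/2$.

We claim that $\Theta(h)\le C/\sqrt h$ for $0<h\le q^{-2}$. Put $b=\sqrt h$. We may assume $b>M+1$. Let $\zeta$ be the exit time of $Y$ from $(0,b)$, and let $\beta\in(0,q]$ solve $2\cosh\beta-2=q\beta$. Up to time $\zeta$, the process $1-\e^{-\beta(Y+1)}$ is a nonnegative martingale. Since $\beta b\le1$, this gives $\PP(Y_\zeta\ge b)\le2(M+2)/b$. Also $Y_u^2-2u$ is a submartingale up to $\zeta$, so $2\EE\zeta\le\EE Y_\zeta^2\le Cb$. Therefore $\Theta(h)\le\PP(Y_\zeta\ge b)+\EE\zeta/h\le C/b$, as claimed.

Let $h_k$ be the duration of $[t_k,t]$. The $j$-th most recent arrival has $h_k\ge(j-M)/q$. By \eqref{new} with $t'=t$, the arrivals with $h_k\le q^{-2}$ contribute at most
\[
M+C\sum_{1\le j\le1/q}\sqrt{q/j}\le C .
\]
For the others, use \eqref{new} with $h=q^{-2}$, and then \eqref{half}. Grouped in blocks of duration $T_1$, they contribute at most $Cq(M+qT_1)\le C\e^{N\theta}$.

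\emph{Lower bound.} Let $\chi$ be periodic with mean $\kappa$, with a period that divides $1/r$ and is at most $\hat T$. Take $N$ agents and a replacement at each positive multiple of $1/r$. Then \eqref{adt} holds, and in clock time this is the steady schedule of rate $q$.

Use the platoon along one coordinate axis, starting from consensus, and displace each newcomer outward by $\bar\Phi$. An arrival then appends $\bar\Phi$ to $y$ in place of $0$. Let $\zeta$ now be the lifetime of $X$ started from $N-1$ just after a replacement. By superposition, the disagreement at the replacement instants tends to
\[
\bar\Phi\sum_{j\ge0}\PP(\zeta>j/q)\ge\bar\Phi\max\{1,q\,\EE\zeta\}.
\]
This suffices if $N\le10$. If $N\ge11$, then with probability $1/16$ the first four jumps of $Z$ are downward, and after them $X\le N-9$. From then on, Lemma~\ref{L2} and $\cD(u,u')\ge q(u'-u)-1$ give $X\le R+3$, where $R$ is the reflection of $Z_u-qu$ started from $N-9$. By Lemma~\ref{L3} with $\Lambda=N-4$,
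\[
q\,\EE\zeta\ge\frac{f(N-4)-f(N-9)}{16\,\theta}\ge\frac5{16}\big(\e^{(N-9)\theta}-1\big).
\]
Hence $\max\{1,q\,\EE\zeta\}\ge c\,\e^{N\theta}$.
\end{proof}

\begin{remark}
Under these assumptions, with $\bar q$, $M$ and $\bar\Phi>0$ fixed, the ultimate bound stays bounded as the network grows if and only if $rN/(\kappa\varrho)$ stays bounded.
\end{remark}

\subsection{Networks of unbounded size}

A schedule is said to \emph{guarantee consensus} if all its realizations reach consensus.

\begin{theorem}\label{T5}
Let $S=0$, $\bar\Phi=0$ and $\chi\equiv1$. Consider either of the following cases.
\begin{enumerate}
\item[(i)] There are no departures. Put $N^*(t)=4\sqrt{\varrho t\ln\ln t}$.
\item[(ii)] For some $r>0$ and $\hat N$, one has $|\cD(s,t)-r(t-s)|\le\hat N$ for all $s\le t$. Put $N^*(t)=(\ln t)/\theta(r/\varrho)$.
\end{enumerate}
The schedule guarantees consensus if $\limsup_{t\to\infty}N_t/N^*(t)<1$. It does not if $\liminf_{t\to\infty}N_t/N^*(t)>1$.
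\end{theorem}

\begin{proof}
By Theorem~\ref{T1}, consensus is guaranteed exactly when $X$, started from $1$ at time $0$, is killed almost surely.

(i) The variance of $Z_t$ is $8\varrho t$. By the law of the iterated logarithm, $\limsup Z_t/N^*(t)=1$ almost surely. Since $K(0,t)=N_t$, the first assertion follows from \eqref{sand}.

For the second, choose $\epsilon>0$ with $N_t\ge(1+\epsilon)N^*(t)$ for large $t$. Without departures, $X$ performs a symmetric nearest-neighbor walk along the line \eqref{line}. If $Y$ is its displacement from the label $1$, then $X\le2|Y|+1$, and without killing $2Y$ has the law of $Z$. By the same law,
\[
\PP\big(2|Y_u|+1<(1+\epsilon)N^*(t_0+u)\text{ for all }u\ge0\big)\to1\qquad\text{as }t_0\to\infty .
\]
There is no jump before $t_0$ with probability $\e^{-2\varrho t_0}>0$. By the Markov property, $X$ survives forever with positive probability.

(ii) Let $\theta=\theta(r/\varrho)$, and let $R$ be the reflection of $Z_t-rt$ from $0$. Put $\Lambda=\max_{u\le t}N_u+\hat N$. On $E_2$, the process $R$ stays below $\Lambda$ up to time $t$. Lemma~\ref{L3}, with time rescaled by $\varrho$, gives
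\[
\Gamma(0,t)\le\frac{f(\Lambda+4)}{r\theta t}.
\]
Under the first hypothesis, $\e^{\theta\Lambda}=O(t^{1-\epsilon})$ for some $\epsilon>0$, so $\Gamma(0,t)\to0$.

Under the second, $N_t-\hat N-3\ge(1+\epsilon)N^*(t)$ for some $\epsilon>0$ and all $t\ge2^{k_0}$, if $k_0$ is large. Condition on there being no jump before $2^{k_0}$, so that $X=1$ and $R=0$ at that time. By Lemma~\ref{L2}, $X$ then survives as long as $R_t\le N_t-\hat N-3$. For $k\ge k_0$, Lemma~\ref{L3} shows that $R$ reaches $(1+\epsilon)N^*(2^k)$ by time $2^{k+1}$ with probability at most $C2^{-\epsilon k}$. For large $k_0$ these bounds add up to less than one, so $X$ survives forever with positive probability.
\end{proof}

\begin{remark}
The algebraic connectivity of a connected undirected graph is at least of order $N_t^{-2}$. One might therefore expect consensus whenever $\int^\infty N_t^{-2}\,dt=\infty$. Theorem~\ref{T5} shows that this is false. The integral diverges for $N_t\sim\sqrt{t\ln t}$ in case (i) and for $N_t\sim(\ln t)^2$ in case (ii), yet in both cases the platoon does not reach consensus.
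\end{remark}

\subsection{Example}

Take four scalar agents with $S=1/2$, $\varrho=1$, $\chi\equiv1$ and $\bar\Phi=0$. Without migration,
\[
A_3=\begin{bmatrix}-2&1&1\\1&-2&0\\1&0&-2\end{bmatrix},\qquad
\Gamma(0,t)=\frac{\sqrt2+1}2\,\e^{-(2-\sqrt2)t}-\frac{\sqrt2-1}2\,\e^{-(2+\sqrt2)t}.
\]
Since $1/2<2-\sqrt2$, Theorem~\ref{T1} gives consensus under arbitrary switching among connected balanced digraphs.

Now let two replacements occur at each positive integer time. Together they send $y$ to $(\mathbf 1^Ty)e_1$, so $\Gamma(0,k)=\Gamma(0,1)^k$ with $\Gamma(0,1)\approx0.665$. The disagreement of the platoon is multiplied by $\e^{1/2}\Gamma(0,1)\approx1.097$ in each period. It diverges, although the graph is always a connected path and each newcomer copies its neighbor exactly.

\section{Conclusion}\label{S5}

For diffusively coupled linear agents on balanced digraphs, with newcomers in the convex hull of the current states, the worst case of an open MAS is described exactly by one positive $M^3D$ system and is attained by a platoon. This gives a sharp ADT threshold with an explicit scaling limit. For single integrators, under the assumptions of Theorems~\ref{T4} and~\ref{T5}, it also gives the order of the least ultimate bound and the critical growth of the population.

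The case of equality in Theorem~\ref{T2} is not decided, and $\lambda_N$ is obtained in closed form only in the limit. Unbalanced digraphs, digraphs that are only jointly connected, and partial-state coupling are left for future work.

\end{document}
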